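# The Maximum of the Lossy Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *lossless* compression, the shortest ideal code-length that an i.i.d. measure can give to a string $x_1^n$ is known exactly:
$$\min_Q\big[-\log Q^n(x_1^n)\big]=nH(\hat P),$$
where $\hat P$ is the empirical distribution of $x_1^n$. We ask what remains of this identity when the likelihood is replaced by the *lossy* likelihood $Q^n(B(x_1^n,D))$, the probability of a distortion-ball. For arbitrary alphabets, every single-letter distortion measure, every $D\ge 0$ and every string with $k\ge2$ distinct letters, we prove that
$$nR(\hat P,D)\;\le\;\inf_Q\big[-\log Q^n(B(x_1^n,D))\big]\;\le\;nR(\hat P,D)+\log\frac{(k-1)\,n^n}{(n-1)^{n-1}}.$$
Here $R$ is the rate-distortion function and $Q$ ranges over all distributions on the reproduction alphabet. As bounds valid for all distortion measures and levels, neither can be improved for any string. The proof rests on an elementary reverse Chernoff inequality that needs no moment conditions. For a fixed finite reproduction alphabet we also find, up to $o(1)$, the minimax regret of ideal lossy code-lengths relative to $nR(\hat P,D)$, over all strings, distortion measures and distortion levels.

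## 1 Introduction

Much of the connection between maximum likelihood (ML) estimation and lossless compression goes through one identity. If $\hat P$ is the empirical distribution of $x_1^n:=(x_1,\ldots,x_n)$, then
$$\min_Q\big[-\log Q^n(x_1^n)\big]=nH(\hat P)\quad\text{bits}. \tag{1.1}$$
[All logarithms written as $\log$ are to base 2.] It holds for every string and every $n$, and it needs no model for the source.

In lossy compression at distortion level $D$, the ideal code-length associated with $Q$ is $-\log Q^n(B(x_1^n,D))$, where $B(x_1^n,D)$ is the distortion-ball around $x_1^n$ [10]. Harrison and Kontoyiannis [8] called $Q^n(B(x_1^n,D))$ the lossy likelihood, and showed that its maximizers, the lossy MLEs, are strongly consistent under suitable conditions. Our subject is the *value* of the maximum,
$$l^*(x_1^n,D):=\inf_Q\big[-\log Q^n(B(x_1^n,D))\big], \tag{1.2}$$
where $Q$ ranges over all distributions on the reproduction alphabet. The natural counterpart of $nH(\hat P)$ is $nR(\hat P,D)$, where $R(\hat P,D)$ is the rate-distortion function of the empirical distribution.

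Earlier comparisons of these quantities are asymptotic. For a fixed source, a fixed $Q$ and a fixed $D$, under moment and nondegeneracy conditions, the ideal code-length exceeds the corresponding empirical rate by $\frac12\log n+O(1)$ bits [19][3]. Second-order properties of this kind are applied to lossy estimation in [12], and exact logarithmic redundancies for a fixed memoryless source are found in [6]. Uniform statements are harder. Mahmood and Wagner [14] showed that, even on finite alphabets, the reproduction distribution that achieves $R(\hat P,D)$ can give the ball arbitrarily small probability. For bounded distortion measures on finite alphabets they obtained a uniform bound with an error of order $n^{3/8}$ bits, after slightly enlarging the ball.

We consider two questions. How far can $l^*(x_1^n,D)$ be from $nR(\hat P,D)$ if nothing is assumed about the alphabets, the single-letter distortion measure, the distortion level or the data? And which $Q$ comes close to the maximum?

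The first question has an exact answer (Theorem 4.1). Suppose $x_1^n$ has $k\ge2$ distinct letters and the reproduction alphabet has at least $k$. Then the supremum of the difference, over all distortion measures and levels, is
$$nh(1/n)+\log(k-1)\quad\text{bits}, \tag{1.3}$$
where $h$ is the binary entropy function. This is the price that Fano's inequality puts on one error in $n$ letters, and it is always less than $2\log n+\log e$. As for the second question, if every source letter has a nearest reproduction letter, it is enough to take a rate-distortion optimal $Q$ and move a mass of at most $2/n$ onto those letters (Theorem 3.2).

## 2 A Reverse Chernoff Inequality

The lossy likelihood is a lower-tail probability for a sum of independent nonnegative random variables. Such a probability can be smaller than its Chernoff bound by an arbitrarily large factor. Lower estimates like that of Bahadur and Ranga Rao [1] therefore depend on the distributions involved. This dependence disappears if each summand is erased with a small probability.

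**Theorem 2.1. (Reverse Chernoff inequality)** *Let $0<z\le1$. Let $\xi_1,\ldots,\xi_n,\beta_1,\ldots,\beta_n$ be independent random variables, with $\xi_i\in[0,\infty)$, $\beta_i\in\{0,1\}$ and $\Pr\{\beta_i=0\}=z$. Then, for all $t\ge0$,*
$$\Pr\Big\{\sum_{i=1}^n\beta_i\xi_i\le t\Big\}\;\ge\;z\,\inf_{\lambda\ge0}\;e^{\lambda t}\prod_{i=1}^nE\big[e^{-\lambda\xi_i}\big]. \tag{2.1}$$

When $t\ge\sum_iE\xi_i$, the infimum equals 1 and (2.1) follows from Markov's inequality. The theorem says that the same factor $z$ works throughout the large deviations range. It cannot be increased: take $\xi_1\in\{0,1\}$ with mean $t$, take the other $\xi_i$ to be zero, and let $t\uparrow1$.

For the proof, fix $\lambda\ge0$ and write
$$\phi_i:=E[e^{-\lambda\xi_i}]\in(0,1],\qquad Z_j:=\sum_{i\le j}\beta_i\xi_i,\qquad Z_0:=0.$$
For $u\in\mathbb R$ define
$$G_j(u):=\Pr\{Z_j\le u\},\qquad \Psi_j(u):=E\big[e^{\lambda(u-Z_j)}I_{Z_j\le u}\big].$$

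**Lemma 2.2.** *For $0\le j\le n$ and $u\in\mathbb R$, if $G_j(u)<z\Psi_j(u)$, then*
$$\Psi_j(u)-G_j(u)\;\ge\;(1-z)\,e^{\lambda u}\prod_{i\le j}\phi_i .$$

*Proof.* We use induction on $j$. For $j=0$ the hypothesis forces $u\ge0$ and $1<ze^{\lambda u}$. Hence $\Psi_0(u)-G_0(u)=e^{\lambda u}-1\ge(1-z)e^{\lambda u}$.

Let $j\ge1$. By independence,
$$0>G_j(u)-z\Psi_j(u)=E\big[G_{j-1}(u-\beta_j\xi_j)-z\Psi_{j-1}(u-\beta_j\xi_j)\big].$$
So there is a number $a\ge0$ for which $G:=G_{j-1}(u-a)$ and $\Psi:=\Psi_{j-1}(u-a)$ satisfy $G<z\Psi$. The expected positive part of a random variable is at least its expectation over any event. Therefore,
$$\begin{aligned}
\Psi_j(u)-G_j(u)&=E\big[(e^{\lambda(u-Z_j)}-1)^+\big]\\
&\ge E\big[(e^{\lambda(u-Z_j)}-1)\,I_{Z_{j-1}\le u-a}\big]\\
&=e^{\lambda a}\big(z+(1-z)\phi_j\big)\Psi-G\\
&\ge e^{\lambda a}\big[\big(z+(1-z)\phi_j\big)\Psi-G\big]\\
&=e^{\lambda a}\big[\phi_j(\Psi-G)+(1-\phi_j)(z\Psi-G)\big]\\
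&\ge e^{\lambda a}\phi_j(\Psi-G).
\end{aligned}$$
The induction hypothesis gives $\Psi-G\ge(1-z)e^{\lambda(u-a)}\prod_{i<j}\phi_i$, and the claim follows. ∎

*Proof of Theorem 2.1.* If $z=1$, the left side of (2.1) is 1 and the right side is at most 1. If $t=0$, the infimum is $\Pr\{\xi_1=\cdots=\xi_n=0\}$, which is at most the left side. So assume $z<1$ and $t>0$.

We have $G_n(t)\ge\Pr\{Z_n=0\}\ge z^n>0$. As a function of $\lambda$, the quantity $\Psi_n(t)$ is continuous and strictly increasing. It equals $G_n(t)$ at $\lambda=0$, and it is at least $z^ne^{\lambda t}$. Hence there is a $\lambda_0>0$ at which $\Psi_n(t)=G_n(t)/z$. Lemma 2.2 applies for every $\lambda>\lambda_0$, and letting $\lambda\downarrow\lambda_0$ gives
$$\Big(\frac1z-1\Big)G_n(t)\;\ge\;(1-z)\,e^{\lambda_0t}\prod_{i=1}^nE\big[e^{-\lambda_0\xi_i}\big].$$
Multiplying by $z/(1-z)$ proves (2.1). ∎

The closest relative of Lemma 2.2 that we know of is in Ling's proof of Samuels' conjecture [11]; see also Han and Nie [7]. There an induction bounds a lower-tail probability by a product, in terms of the conditional mean distance of the sum from the threshold. Those results concern first moments and thresholds above the mean. Lemma 2.2 uses an exponential moment of the same distance, and it applies to all thresholds.

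## 3 Bounds on Lossy Code Lengths

The source alphabet $S$ and the reproduction alphabet $T$ are measurable spaces in which one-point sets are measurable. The distortion measure is a measurable function $\rho:S\times T\to[0,\infty)$. From now on $n\ge2$, $D\ge0$, and $x_1^n\in S^n$ is an arbitrary string with empirical distribution $\hat P$. We write
$$B=B(x_1^n,D):=\Big\{y_1^n\in T^n:\ \sum_{i=1}^n\rho(x_i,y_i)\le nD\Big\}.$$

A *test channel* is a family $W=(W_x)$ of distributions on $T$, indexed by the letters of $x_1^n$, such that $\sum_x\hat P(x)\int\rho(x,y)\,W_x(dy)\le D$. The rate function of the generalized asymptotic equipartition property (AEP) [3][8], evaluated at $\hat P$, is
$$R(\hat P,Q,D):=\inf_W\sum_x\hat P(x)H(W_x\|Q).$$
Here $H(\cdot\|\cdot)$ is relative entropy, the infimum is over test channels, and $\inf\emptyset=\infty$. If $X\sim\hat P$ and $Y$ is the output of $W$, with law $P_Y$, the sum equals $I(X;Y)+H(P_Y\|Q)$. So the rate-distortion function of $\hat P$ is
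$$R(\hat P,D):=\inf_WI(X;Y)=\inf_QR(\hat P,Q,D). \tag{3.1}$$

The following two inequalities are standard. We include the short proof.

**Lemma 3.1.** *For every distribution $Q$ on $T$,*
$$Q^n(B)\;\le\;2^{-nR(\hat P,Q,D)}\;\le\;\inf_{\lambda\ge0}\;e^{\lambda nD}\prod_{i=1}^n\int e^{-\lambda\rho(x_i,y)}\,Q(dy).$$

*Proof.* For the first inequality, assume $Q^n(B)>0$. Let $\mu:=Q^n(\cdot\,|B)$, with marginals $\mu_i$. By symmetry, $\mu_i=\mu_j$ whenever $x_i=x_j$. Since $\mu(B)=1$, setting $W_{x_i}:=\mu_i$ defines a test channel. Relative entropy with respect to a product measure is superadditive, so
$$-\log Q^n(B)=H(\mu\|Q^n)\ge\sum_iH(\mu_i\|Q)\ge nR(\hat P,Q,D).$$

For the second, let $W$ be any test channel and $\lambda\ge0$. Jensen's inequality gives
$$H(W_{x_i}\|Q)\ge-\lambda(\log e)\int\rho(x_i,y)\,W_{x_i}(dy)-\log\int e^{-\lambda\rho(x_i,y)}\,Q(dy).$$
Sum over $i$, use the distortion constraint, and optimize over $W$ and $\lambda$. ∎

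The first inequality can be reversed, at a known cost, after a small change in $Q$. Define
$$C(n,k):=\frac{(k-1)\,n^n}{(n-1)^{n-1}}\quad\text{for }k\ge2,\qquad C(n,1):=1.$$
This is increasing in $k$. For $k\ge2$ its logarithm is (1.3), and $C(n,k)<en(k-1)$.

**Theorem 3.2. (Finite-sample generalized AEP)** *Let $k\ge2$, and let $a_1,\ldots,a_k\in T$, not necessarily distinct, be such that each function $\rho(x_i,\cdot)$ attains its minimum over $T$ at one of them. For any distribution $Q$ on $T$, put*
$$\bar Q:=\Big(1-\frac{k}{n(k-1)}\Big)Q+\frac1{n(k-1)}\sum_{j=1}^k\delta_{a_j}. \tag{3.2}$$
*Then*
$$-\log\bar Q^n(B(x_1^n,D))\;\le\;nR(\hat P,Q,D)+\log C(n,k)\quad\text{bits}.$$

*Proof.* Let $z:=1/[(n-1)(k-1)]\in(0,1]$. Then (3.2) can be written
$$\bar Q=\frac{n-1}{n}\Big[(1-z)Q+z\sum_{j=1}^k\delta_{a_j}\Big].$$
For each $i$ choose a minimizer $b_i\in\{a_1,\ldots,a_k\}$ of $\rho(x_i,\cdot)$, and let $Q_i:=(1-z)Q+z\delta_{b_i}$. Since $\bar Q\ge\frac{n-1}{n}Q_i$ as measures,
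$$\bar Q^n(B)\ge\Big(\frac{n-1}n\Big)^n(Q_1\times\cdots\times Q_n)(B).$$

Let $Y_1,\ldots,Y_n$ be i.i.d. with law $Q$, and set
$$\xi_i:=\rho(x_i,Y_i)-\rho(x_i,b_i)\ge0,\qquad t:=nD-\sum_i\rho(x_i,b_i).$$
If $t<0$ there is no test channel, so $R(\hat P,Q,D)=\infty$ and there is nothing to prove. If $t\ge0$, then $(Q_1\times\cdots\times Q_n)(B)$ is the left side of (2.1), and the infimum in (2.1) equals the infimum in Lemma 3.1. Consequently,
$$\bar Q^n(B)\ge z\Big(\frac{n-1}n\Big)^n2^{-nR(\hat P,Q,D)}=\frac{2^{-nR(\hat P,Q,D)}}{C(n,k)}.\qquad∎$$

When $T$ is finite, the $a_j$ can be taken to be all of its letters, and (3.2) is then the add-constant rule familiar from lossless coding. Unlike the generalized AEP in [8], the bound has no exceptional value of $D$. Unlike the bound in [14], it does not enlarge the ball.

## 4 The Value of the Maximum

We can now state the lossy version of (1.1).

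**Theorem 4.1. (Maximum lossy likelihood)** *Let $n\ge2$ and $x_1^n\in S^n$. Let $k$ be the smaller of $|T|$ and the number of distinct letters in $x_1^n$. Then, for every $\rho$ and every $D\ge0$,*
$$nR(\hat P,D)\;\le\;l^*(x_1^n,D)\;\le\;nR(\hat P,D)+\log C(n,k). \tag{4.1}$$
*Both bounds are best possible for every $x_1^n$ and every $T$: over the pairs $(\rho,D)$ with $R(\hat P,D)<\infty$, the difference $l^*(x_1^n,D)-nR(\hat P,D)$ has minimum $0$ and supremum $\log C(n,k)$.*

The two extremes lie next to each other. With Hamming distortion and $D=0$, the lower bound is the lossless identity (1.1). As $D$ increases towards $1/n$, the ball remains a single string, so $l^*$ does not change. The rate-distortion function, however, decreases, because it can spend a fraction of an error. The theorem says that no distortion measure, at any level, produces a larger discrepancy than this.

### 4.1 Remarks about Theorem 4.1

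**Extensions.** Suppose $|T|=m$ with $2\le m<\infty$, and let $\Theta$ be a convex family of distributions on $T$ that contains the uniform distribution. Taking the $a_j$ to be all the letters of $T$, we see that $Q\in\Theta$ implies $\bar Q\in\Theta$. By Lemma 3.1 and Theorem 3.2, (4.1) therefore holds with $k=m$ when the infima over $Q$ in (1.2) and (3.1) are both restricted to $\Theta$.

Some condition on $\Theta$ is necessary. Take binary alphabets, Hamming distortion, $x_1^n=(1,\ldots,1)$ and $nD=n-\frac12$. Let $\Theta$ consist of the single distribution with $Q(1)=\epsilon$. Then $-\log Q^n(B)\ge\log(1/\epsilon)-\log n$, whereas $nR(\hat P,Q,D)\le\frac12\log(1/\epsilon)+O(1)$ as $\epsilon\to0$ with $n$ fixed.

**Proof.** The lower bound in (4.1) follows from Lemma 3.1 and (3.1).

For the upper bound, it suffices to show that
$$l^*(x_1^n,D)\le nI(X;Y)+\log C(n,k) \tag{4.2}$$
for every test channel $W$. The functions $\rho(x_i,\cdot)$ need not attain their infima, so we first pass to a finite subset of $T$.

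Let $v_x(y):=\hat P(x)\frac{dW_x}{dP_Y}(y)$, with versions chosen so that $v(y):=(v_x(y))_x$ is a probability vector for every $y$. This is the conditional law of $X$ given $Y=y$. The finite-dimensional vector
$$g(y):=\Big(v(y),\ H(v(y)),\ \sum_xv_x(y)\rho(x,y)\Big)$$
is $P_Y$-integrable, with mean $(\hat P,H(X|Y),E\rho(X,Y))$. The mean of an integrable random vector lies in the convex hull of its range. So there is a distribution $\pi$, supported on a finite set $T_0\subset T$, under which $g$ has the same mean. Let $Y'\sim\pi$, and let $X'$ have conditional law $v(Y')$. Then $X'\sim\hat P$, $E\rho(X',Y')\le D$ and $I(X';Y')=I(X;Y)$. With $T_0$ as the reproduction alphabet, we thus have $R(\hat P,\pi,D)\le I(X;Y)$.

Each $\rho(x_i,\cdot)$ attains its minimum over $T_0$, and by the definition of $k$, at most $k$ points of $T_0$ are needed to supply all these minimizers. If $k\ge2$, Theorem 3.2 applied on $T_0$ with $Q=\pi$ gives (4.2). If $k=1$, a single point $a\in T_0$ minimizes all the functions. Then $\sum_i\rho(x_i,a)\le nE\rho(X',Y')\le nD$, so $Q=\delta_a$ gives $l^*=0$. This proves (4.1).

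It remains to prove sharpness. The difference is $0$ when $\rho\equiv0$, which settles the minimum and also the case $k=1$. Let $k\ge2$. Choose a set $A\subset T$ with $k$ elements and a measurable $f:S\to A$ that maps the letters of $x_1^n$ onto $A$. Let $\rho(x,y):=I_{f(x)\ne y}$ and $0\le D<1/n$. The ball consists of the single string $(f(x_1),\ldots,f(x_n))$. If $p$ is the empirical distribution of this string, then $l^*=nH(p)$ by (1.1).

We bound $R(\hat P,D)$ using the classical backward channel for Hamming distortion [5][2]. For $a,b\in A$ put
$$V(a|b):=\begin{cases}1-D,&a=b,\\ D/(k-1),&a\ne b,\end{cases}\qquad\quad q(b):=\frac{p(b)-D/(k-1)}{1-kD/(k-1)}. \tag{4.3}$$
Since $p(b)\ge1/n>D$ and $D<1/2$, the vector $q$ is a distribution on $A$. If $Y\sim q$ and $U$ has conditional law $V(\cdot|Y)$, then $U\sim p$ and $\Pr\{U\ne Y\}=D$. Now take $X\sim\hat P$ and $U=f(X)$, and generate $Y$ from its conditional law given $U$. This is a test channel, so
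$$R(\hat P,D)\le I(X;Y)=I(U;Y)=H(p)-h(D)-D\log(k-1). \tag{4.4}$$
Therefore,
$$l^*(x_1^n,D)-nR(\hat P,D)\;\ge\;nh(D)+nD\log(k-1). \tag{4.5}$$
The right side tends to $\log C(n,k)$ as $D\uparrow1/n$. ∎

**Random sources.** Since $k\le n$, the difference in Theorem 4.1 is always below $2\log n+\log e$. The coefficient 2 is needed even for a fixed i.i.d. source with fixed $\rho$ and $D$.

To see this, let $S=T=[0,1]$, let $(X_n)_{n\ge1}$ be i.i.d. uniform, and take $\rho(x,y):=x+I_{x\ne y}$. Let $D:=1/2$, the smallest achievable expected distortion. Almost surely the $X_i$ are distinct. The centered nonlattice random walk $t_n:=n/2-\sum_{i\le n}X_i$ is recurrent, so almost surely it visits every interval $(1-\epsilon,1)$ infinitely often [4]. Whenever $0<t_n<1$, the problem is the Hamming problem at level $t_n/n$ with $k=n$. By (4.5), the difference is then finite and at least $t_n\log[n(n-1)]$. So for every $c<2$ it exceeds $c\log n$ infinitely often, almost surely.

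### 4.2 Location of Lossy MLEs

In the lossless case, the MLE is the minimizer of $H(\hat P)+H(\hat P\|Q)$. In the lossy case this description splits into two. Following [8], call $Q$ an *$\epsilon$-approximate lossy MLE* if
$$-\tfrac1n\log Q^n(B)\le\tfrac1n\,l^*(x_1^n,D)+\epsilon.$$
In the spirit of [9], call $Q$ an *$\epsilon$-approximate plug-in estimator* if
$$R(\hat P,Q,D)\le R(\hat P,D)+\epsilon.$$
The two notions agree up to a tolerance that depends only on $n$.

**Corollary 4.2. (Lossy MLEs and plug-in estimators)** *Let $\gamma_n:=n^{-1}\log(en^2)$.*

*(a) Every $\epsilon$-approximate lossy MLE is an $(\epsilon+\gamma_n)$-approximate plug-in estimator.*

*(b) If each $\rho(x_i,\cdot)$ attains its minimum, then every $\epsilon$-approximate plug-in estimator is within total variation distance $1/(n-1)$ of an $(\epsilon+\gamma_n)$-approximate lossy MLE.*

*Proof.* For (a), Lemma 3.1 and Theorem 4.1 give
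$$nR(\hat P,Q,D)\le-\log Q^n(B)\le l^*+n\epsilon\le nR(\hat P,D)+n(\epsilon+\gamma_n).$$
For (b), apply Theorem 3.2 with $k=n$ and with $a_i$ a minimizer of $\rho(x_i,\cdot)$. Then $|\bar Q(F)-Q(F)|\le1/(n-1)$ for every measurable $F$, and
$$-\log\bar Q^n(B)\le nR(\hat P,D)+n(\epsilon+\gamma_n)\le l^*+n(\epsilon+\gamma_n).\qquad∎$$

Suppose the minima in (b) are attained, and measure convergence in a metric bounded by total variation, such as the Prohorov metric. Fix any infinite data sequence and any set $\mathcal Q^*$ of distributions. Then all sequences of approximate lossy MLEs (with $\epsilon_n\to0$) converge to $\mathcal Q^*$ if and only if all sequences of approximate plug-in estimators do. So, for the family of all distributions on $T$, the consistency questions treated separately in [8] and [9] are equivalent.

The corollary also gives explicit finite-sample bounds. Take Hamming distortion on $S=T$ with $k$ letters, and suppose that $0<D<1-1/k$ and $D\le(k-1)\min_x\hat P(x)$. With $p=\hat P$, the vector $q$ in (4.3) is again a distribution, and (4.4) holds. Write $QV$ for the output law of $V$ under input law $Q$. Choosing $e^{-\lambda}=D/[(k-1)(1-D)]$ in Lemma 3.1 gives
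$$R(\hat P,Q,D)\ge H(\hat P)-h(D)-D\log(k-1)+H(\hat P\|QV).$$
By (4.4) and part (a), any lossy MLE $\hat Q$ satisfies $H(\hat P\|\hat QV)\le\gamma_n$. Since $\hat P-\hat QV=\big(1-\frac{kD}{k-1}\big)(q-\hat Q)$, Pinsker's inequality yields
$$\sum_{y}|\hat Q(y)-q(y)|\;\le\;\Big(1-\frac{kD}{k-1}\Big)^{-1}\sqrt{\frac{2+4\ln n}{n}}.$$

### 4.3 Lossy Normalized Maximum Likelihood

As pointed out in [8], the lossy MLE does not by itself define a code, because it depends on data that the decoder has not seen. In the lossless case, Shtarkov [17] deals with this by normalizing the maximized likelihood. For $|T|=m$ with $2\le m<\infty$, his distribution is
$$M_n(y_1^n):=\frac{\max_QQ^n(y_1^n)}{\Sigma_{n,m}},\qquad \Sigma_{n,m}:=\sum_{y_1^n\in T^n}\max_QQ^n(y_1^n).$$
It achieves the minimax regret $\log\Sigma_{n,m}$ relative to $nH(\hat P)$. For fixed $m$, as $n\to\infty$ [18],
$$\Sigma_{n,m}\sim\frac{\sqrt\pi}{\Gamma(m/2)}\Big(\frac n2\Big)^{(m-1)/2}. \tag{4.6}$$
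We also set $\Sigma_{n,1}:=1$.

For a distribution $M$ on $T^n$, define the *lossy regret*
$$r(M):=\sup\big[-\log M(B(x_1^n,D))-nR(\hat P,D)\big].$$
The supremum is over all source alphabets, distortion measures, levels $D\ge0$ and strings $x_1^n$ for which $R(\hat P,D)<\infty$.

**Theorem 4.3. (Minimax lossy regret)** *For all $n\ge2$ and $2\le m<\infty$,*
$$C(n,m)\big(\Sigma_{n,m}-m\Sigma_{n,m-1}\big)\;\le\;\inf_M2^{r(M)}\;\le\;2^{r(M_n)}\;\le\;C(n,m)\,\Sigma_{n,m}.$$
*In particular, for fixed $m$ and $n\to\infty$, both $\inf_Mr(M)$ and $r(M_n)$ equal*
$$\frac{m+1}2\log n+\log\frac{e\,(m-1)\sqrt\pi}{2^{(m-1)/2}\,\Gamma(m/2)}+o(1)\quad\text{bits}.$$

*Proof.* For every $Q$ we have $M_n(B)\ge Q^n(B)/\Sigma_{n,m}$. The upper bound therefore follows from Theorem 4.1.

For the lower bound, let $S=T$ with Hamming distortion, and let $x_1^n$ contain all $m$ letters. Letting $D\uparrow1/n$ in (4.4) shows that any $M$ with $r(M)<\infty$ satisfies
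$$2^{r(M)}M(x_1^n)\ge C(n,m)\,2^{-nH(\hat P)}=C(n,m)\max_QQ^n(x_1^n).$$
Sum over all such strings. The left sides add up to at most $2^{r(M)}$, and the strings that miss some letter contribute at most $m\Sigma_{n,m-1}$ to $\Sigma_{n,m}$. This gives the lower bound.

The expansion follows from (4.6) and $C(n,m)\sim en(m-1)$. ∎

Thus the lossless minimax distribution is also asymptotically minimax for the lossy problem, and its regret increases by (1.3) with $k=m$, up to $o(1)$. Theorem 4.3 concerns ideal code-lengths. It yields an actual code by random selection, together with the idea in [13] of counting distortion measures by a VC dimension argument.

**Corollary 4.4. (One code for all distortion measures)** *Let $|T|=m$ with $2\le m<\infty$. There is a constant $c_m$, depending only on $m$, and for each $n\ge2$ there is a prefix code on $T^n$ with lengths $l(y_1^n)$, such that*
$$\min_{y_1^n\in B(x_1^n,D)}l(y_1^n)\;\le\;nR(\hat P,D)+\frac{m+7}2\log n+c_m\quad\text{bits},$$
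*simultaneously for all $S$, $\rho$, $D$ and $x_1^n$ with $R(\hat P,D)<\infty$.*

*Proof.* By Theorem 4.1, the balls in question are nonempty. Embed $T^n$ in $\mathbb R^{nm}$ using the indicators $I_{y_i=a}$. Every ball is the intersection of $T^n$ with a half-space. Half-spaces in $\mathbb R^{nm}$ have VC dimension $nm+1$, so by Sauer's lemma [16] the number $N$ of distinct nonempty balls is at most $(m^n+1)^{nm+1}$.

Draw an i.i.d. list of strings from $M_n$. A given nonempty ball $B$ misses the first $\lceil\ln(2N)/M_n(B)\rceil$ entries with probability at most $1/(2N)$. Hence there is a list for which this happens to no ball. Delete repeated entries, which can only lower the indices, and append any missing strings.

Give the $j$th string the length $\lceil\log j+\log(1+n\ln m)\rceil$. These lengths satisfy Kraft's inequality, since $\sum_{j\le m^n}1/j\le1+n\ln m$. As $\ln(2N)=O(n^2)$, every nonempty ball contains a string of code-length at most $-\log M_n(B)+3\log n+O(1)$, with constants depending only on $m$. Now apply Theorem 4.3. ∎

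For comparison, the uniform bound in [14] on the excess of the expected code-length over $nE[R(\hat P,D)]$ has order $n^{3/8}\log n$. It assumes finite alphabets, uniformly bounded distortion measures and a fixed $D>0$. For finite alphabets and bounded distortion measures, Merhav [15] obtains the smaller coefficient $m/2+2+\epsilon$ in front of $\log n$, but makes no claim of uniformity. We do not claim that the coefficient in Corollary 4.4 is optimal.

## 5 Conclusions

The identity between the maximum likelihood and the empirical entropy survives in lossy compression up to the cost of one error. A reverse Chernoff inequality (Theorem 2.1) shows that a small amount of smoothing turns the upper bound in the generalized AEP into a finite-sample inequality (Theorem 3.2). This gives the exact worst-case difference between $nR(\hat P,D)$ and the best ideal lossy code-length over all i.i.d. measures, for every string and every pair of alphabets (Theorem 4.1). The comparison of lossy MLEs with plug-in estimators follows from it (Corollary 4.2), as does the minimax lossy regret for finite reproduction alphabets (Theorem 4.3).

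The induction in Lemma 2.2 uses independence and a single distortion constraint. We do not know the sharp bounds for Markov families, or for several simultaneous constraints.
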